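# Smoothing Newton methods for monotone linear complementarity problems with a sparse solution or a nearly correct active set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study box constrained variational inequalities with a monotone affine mapping, $n$ variables and at least one finite bound on each variable. Suppose that a guess of the active set is wrong in at most $s$ unknown places. Sparse solutions of linear complementarity problems are a special case. Using the vector smoothing parameter of Qi, Sun and Zhou, we find a vanishing member of every slack–multiplier pair in $O((s\log n)^{5/3}\log(2R/\delta))$ rounds, each consisting of at most $2n$ independent linear systems. Here $R$ is a known upper bound on the slacks and multipliers at the solution, and $\delta$ is the smallest positive one. Suppose in addition that the quantities guessed to be positive have known upper estimates, all but $s$ of which are accurate to a constant factor. Then $O((s\log n)^{8/3}\log(2R/\delta))$ linear systems suffice in total. One more system gives the exact solution if the matrix is also a $P$-matrix, or if the solution is unique and strictly complementary. The bounds hold in exact arithmetic and involve neither the rank nor a condition number of the matrix.

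**Key words.** variational inequalities – linear complementarity – smoothing Newton method – sparse solution – warm start – complexity

## 1. Introduction

Let $F(y)=My+q$, where $M\in\Re^{n\times n}$ satisfies $y^TMy\ge0$ for all $y$ and need not be symmetric. Let $X=\{y\in\Re^n\mid a\le y\le b\}$, where $a<b$ and at least one of $a_i,b_i$ is finite for each $i$. The box constrained variational inequality (BVI) asks for $y^*\in X$ with

$$(y-y^*)^TF(y^*)\ge0\quad\text{for all }y\in X. \tag{1}$$

For $X=\Re^n_+$ this is the monotone linear complementarity problem (LCP).

Qi, Sun and Zhou [15] treat (1), also for nonlinear $F$, by applying Newton's method to the smoothed normal map

$$G(u,x)=F(p(u,x))+x-p(u,x),\qquad (u,x)\in\Re^n\times\Re^n. \tag{2}$$

For the LCP and the Chen-Harker-Kanzow-Smale function, $p_i(u,x)=\frac12\big(x_i+\sqrt{x_i^2+4u_i^2}\big)$. They also use a smoothing function with finite support, for which the Newton system shrinks when few variables are free.

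This raises a question about the number of Newton systems rather than their size. Can it be bounded by the number of free variables at the solution? More generally, can it be bounded by the number of errors in a guess of the active set?

The known general bounds are of another kind. Interior point methods need $O(\sqrt n)$ iterations per digit for the monotone LCP [10]. Dai, Diao, Liu and Zhang [5] recently matched this bound with a smoothing Newton method for symmetric cone programming. Up to logarithms, the count becomes $\sqrt{\mathrm{rank}}$ for linear programming [12] and $n^{1/3}$ for symmetric $M$-matrices [16]; see [14] for sufficient matrices.

A sparse solution does not prevent the central path from having many turns [6]. The warm start bounds of [17] depend on condition numbers and on the size of the perturbation. The guarantees for sparse recovery in [7, 11] need incoherence or a null space property. Clarkson's method [3] needs all subproblems to have small bases, which does not follow from the sparsity of one solution.

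In this paper we answer both questions in the following sense. Let the guess have at most $s$ errors. Call a collection of linear systems a *round* if they can be solved simultaneously.

* Each binary digit in the identification of the active set costs $O((s\log n)^{5/3})$ rounds of at most $2n$ systems. Only monotonicity and an upper bound on the solution are needed.
* Suppose we also have upper estimates of the quantities guessed to be positive, all but $s$ of them accurate to a constant factor. Then each digit costs $O((s\log n)^{8/3})$ systems in total.

Up to logarithms, the first count is below $\sqrt n$ for $s<n^{3/10}$ and the second for $s<n^{3/16}$. Both are polylogarithmic in $n$ when $s$ is. The first is a bound on parallel time and does not reduce sequential work. We know of no earlier bound of either kind for general monotone matrices, or even for linear programs.

Our starting point is that the parameter $u$ in (2) is a vector. For the LCP, let $G(u,x)=0$ with $u>0$, and put $y=p(u,x)$. Then $y_iF_i(y)=u_i^2$, and monotonicity gives the familiar inequality

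$$F(y)^Ty^*+F(y^*)^Ty\le\|u\|^2 .$$

If all $u_i$ are equal, this yields only $y^*_j\le ny_j$. If $\|u\|^2\le2u_j^2$, it yields $y^*_j\le2y_j$ and $F_j(y^*)\le2F_j(y)$. So smoothing one index more than the others locates that component with no loss in the dimension.

Such smoothed problems need not have sparse solutions. We show that they can nevertheless be solved well enough in a number of steps governed by $y^*$, once the variables are suitably scaled. Their outcomes then supply the next scaling. We keep the Newton equation of [15], but use a different rule for updating $(u,x)$.

Three ingredients come from earlier work. The halving of upper bounds is in the spirit of Chubanov [2]. With frozen weights and no extra smoothing, our inner iteration is a damped Peaceman–Rachford iteration [13]. Charging bad steps to the growth of a few weights is Clarkson's argument [3], and related reweightings of linear systems appear in [1, 8].

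Section 2 puts the problems in a common form, and Sect. 3 states the algorithms. Section 4 analyzes the inner iteration. Section 5 gives the complexity bounds, Sect. 6 treats exact solutions, and Sect. 7 concludes.

As for notation, $e$ is the vector of ones and $\|\cdot\|$ is the Euclidean norm. Products and quotients of vectors are componentwise. We write $r_+=\max\{r,0\}$, $r_-=(-r)_+$ and $\hat r=\min\{r_+,1\}$. The mean of $v_i$ over $i\in C$ is $\langle v\rangle_C$. We assume $n\ge2$ and exact arithmetic.

## 2. Some preliminaries

A *monotone space* is an affine subspace $\mathcal M\subset\Re^m\times\Re^m$ of dimension $m\ge2$ such that

$$(\xi-\xi')^T(\eta-\eta')\ge0\quad\text{for all }(\xi,\eta),(\xi',\eta')\in\mathcal M. \tag{3}$$

A *solution* is a point $(\xi^*,\eta^*)\in\mathcal M$ with $\xi^*\ge0$, $\eta^*\ge0$ and $\xi^*\eta^*=0$. All iterations below solve systems of the form

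$$(\xi,\eta)\in\mathcal M,\qquad \xi+\omega\eta=\beta,\qquad\text{where }\omega,\beta\in\Re^m_{++}. \tag{4}$$

**Lemma 1.** *Let $\mathcal M$ be a monotone space.*

*(i) System (4) has exactly one solution.*

*(ii) Exchanging $\xi_i$ and $\eta_i$ for some indices $i$ gives a monotone space.*

*(iii) If $P,Q\in\Re^m_{++}$ and $P_iQ_i$ is independent of $i$, then $\mathcal M(P,Q):=\{(\xi/P,\eta/Q)\mid(\xi,\eta)\in\mathcal M\}$ is a monotone space.*

*In (ii) and (iii), a system (4) for the new space is equivalent to a system (4) for $\mathcal M$.*

*Proof.* If a direction $(\xi,\eta)$ of $\mathcal M$ satisfies $\xi+\omega\eta=0$, then (3) gives $-\sum_i\omega_i\eta_i^2\ge0$, so the direction is zero. Since $\mathcal M$ has dimension $m$, (i) follows. The operations in (ii) and (iii) multiply the left side of (3) by a positive constant. They also map lines with two positive intercepts to lines of the same kind. □

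*Example 1. LCP.* Take $\mathcal M=\{(y,F(y))\mid y\in\Re^n\}$.

*Example 2. BVI.* Each finite bound has a slack, $y_i-a_i$ or $b_i-y_i$, and a multiplier, $\lambda_i$ or $\lambda'_i$. Multipliers of infinite bounds are zero. Let $\mathcal M$ consist of the slack and multiplier vectors for which $F(y)=\lambda-\lambda'$. Its dimension is the number $m\in[n,2n]$ of finite bounds, and the left side of (3) equals $(y-y')^TM(y-y')$. Its solutions correspond to those of (1). Eliminating the multipliers turns (4) into an $n\times n$ system whose matrix is $M$ plus a positive diagonal matrix.

*Example 3. Linear programming.* For $\min\{c^Ty\mid Ay=b,\ y\ge0\}$, take all pairs $(y,c-A^T\pi)$ with $Ay=b$. The left side of (3) vanishes, and (4) is a weighted least squares problem.

A *guess* selects from each pair the member that is expected to vanish. For (1), this means declaring each finite bound active or inactive. By Lemma 1(ii) we may call the selected member $\xi_i$. The *errors* of the guess at a solution are then the nonzero entries of $\xi^*$. For the LCP and the guess $y=0$, the errors form the support of $y^*$.

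The next lemma identifies (4) with the Newton equation of [15] for $\Delta u=0$.

**Lemma 2.** *In Example 1, let $(\xi,\eta)$ solve (4). Put $\bar\xi=\beta/2$, $\bar\eta=\beta/(2\omega)$, $u=\sqrt{\bar\xi\bar\eta}$ and $x=\bar\xi-\bar\eta$. Then $\Delta x=\xi-\eta-x$ satisfies $G(u,x)+G'_x(u,x)\Delta x=0$.*

*Proof.* We have $p(u,x)=\bar\xi$ and $D:=p'_x(u,x)=\mathrm{diag}\{\omega_i/(1+\omega_i)\}$. By (4), $\xi-\bar\xi=-\omega(\eta-\bar\eta)$. Hence $\xi=\bar\xi+D\Delta x$ and $\eta=\bar\eta-(I-D)\Delta x$. Therefore

$$G+G'_x\Delta x=F(\bar\xi)-\bar\eta+(MD+I-D)\Delta x=F(\xi)-\eta=0.\qquad\square$$

## 3. Smoothing Newton methods

Fix integers $s\in[1,m]$ and $\kappa\ge1$, and let $\gamma:=1/(32\kappa)$. Let $t$ be the smallest integer $t\ge4$ such that

$$s\ell\le t^3,\qquad\text{where }\ell:=\log_2(4mt^8/\gamma^6). \tag{5}$$

Then $\ell\ge20$ and $t^3=O(s\log(\kappa m))$. Put

$$T:=t^4/\gamma^3,\qquad N:=tT=O\big(\kappa^3(s\log(\kappa m))^{5/3}\big). \tag{6}$$

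The first algorithm takes a monotone space $\mathcal M$ and a nonempty set $C$ of indices, which receive extra smoothing.

**Algorithm 1.**

*Step 0.* Let $\gamma_i:=\gamma/|C|$ for $i\in C$ and $\gamma_i:=0$ otherwise. Let $w^0:=e/m$, $h^0:=e$ and $k:=0$.

*Step 1.* Compute $(\xi^k,\eta^k)\in\mathcal M$ from

$$\xi^k_i=w^k_i(h^k_i-\eta^k_i)+\gamma_i(1-\eta^k_i),\qquad i=1,\dots,m. \tag{7}$$

*Step 2.* Let

$$g^k_i:=|h^k_i-2\eta^k_i|-h^k_i,\qquad E_k:=\sum_iw^k_i(g^k_i)^2,\qquad \alpha_k:=\frac1{t(1+E_k)}.$$

*Step 3.* For each $i$, let $o^k_i:=(h^k_i+\alpha_kg^k_i-2)_+$ and

$$h^{k+1}_i:=h^k_i+\alpha_kg^k_i-o^k_i,\qquad w^{k+1}_i:=w^k_i\Big(1+\frac{o^k_i}2+\frac{\alpha_k(g^k_i)^2}{20}\Big). \tag{8}$$

*Step 4.* Increase $k$ by one. If $k<N$, go to Step 1. Otherwise let $v:=T^{-1}\sum_{k<N}\alpha_k\hat\eta^k$ and *accept* the indices $i\in C$ with $v_i>6\gamma$.

*Remark 1.* (i) Since $g^k\ge-h^k$ and $\alpha_k\le1/4$, we have $0<h^k\le2e$ throughout. Thus (7) has the form (4). The weights never decrease. Also $\sum_k\alpha_k\le T$, so $0\le v\le e$.

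(ii) In the terms of Lemma 2, the first system has $u_i^2=(1/m+\gamma_i)/4$.

(iii) The iterates $(\xi^k,\eta^k)$ need not be nonnegative. An index of small weight may be badly violated without shortening the step.

The second algorithm maintains upper bounds $P$ and $Q$ on $\xi^*$ and $\eta^*$. It takes a number $R>0$, a vector $0<Q^0\le Re$ and an integer $J\ge0$.

**Algorithm 2.**

*Step 0.* Let $Q:=Q^0$ and $P:=R^2e/Q^0$.

*Step 1.* Let $C:=\{1,\dots,m\}$. Do the following $J$ times, stopping early if $C$ becomes empty: run Algorithm 1 on $\mathcal M(P,Q)$ and $C$, and remove the accepted indices from $C$.

*Step 2.* For all $j\in C$ simultaneously, run Algorithm 1 on $\mathcal M(P,Q)$ and $\{j\}$.

*Step 3.* Halve $P_j$ for each $j$ accepted in Step 1 or Step 2. Halve $Q_j$ for each other $j$. Go to Step 1.

One pass through Steps 1–3 is called a *stage*.

## 4. Properties of the inner iteration

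Throughout this section we make the following assumption.

**Assumption 1.** *The monotone space has a solution with $\xi^*\le e$ and $\eta^*\le e$ for which $S:=\{i\mid\xi^*_i>0\}$ has at most $s$ elements.*

Define

$$\varphi_i(r):=1+(r-\eta^*_i)^2,\qquad \Phi_k:=\sum_iw^k_i\varphi_i(h^k_i),\qquad d^k_i:=(2\eta^k_i-h^k_i)_+ .$$

Then $\Phi_0\le2$ and $\Phi_k\ge\sum_iw^k_i\ge1$. Considering both signs of $2\eta^k_i-h^k_i$ shows that

$$\eta^k_i=d^k_i-g^k_i/2. \tag{9}$$

**Lemma 3.** *For each $k$,*

$$\Phi_{k+1}-\Phi_k\le2\alpha_k\sum_iw^k_ig^k_i(h^k_i-\eta^*_i)+\frac{\alpha_kE_k}2\le\frac2t\sqrt{\Phi_k}. \tag{10}$$

*Proof.* Fix $i$, drop the indices, and mark the new values by $+$. We claim that

$$(1+o/2)\varphi(h^+)\le\varphi(h+\alpha g).$$

This is an equality if $o=0$. If $o>0$, then $h^+=2$. With $r=2-\eta^*\in[1,2]$ we get

$$\varphi(2+o)-\varphi(2)\ge2or\ge\tfrac o2(1+r^2)=\tfrac o2\varphi(2),$$

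which proves the claim. Since $\varphi(h^+)\le5$ and $\alpha\le1/4$,

$$w^+\varphi(h^+)\le w\varphi(h+\alpha g)+\tfrac14\alpha wg^2\le w\varphi(h)+2\alpha wg(h-\eta^*)+\tfrac12\alpha wg^2 .$$

Summing over $i$ gives the first inequality.

By the Cauchy–Schwarz inequality, the sum in (10) is at most $\sqrt{E_k\Phi_k}$. The second inequality now follows from $2\alpha_k\sqrt{E_k}\le1/t$, $\alpha_kE_k\le1/t$ and $\Phi_k\ge1$. □

**Lemma 4.** *For each $k$,*

$$\Phi_{k+1}-\Phi_k\le2\alpha_k\sum_{i\in S}\xi^*_ig^k_i-4\alpha_k\sum_{i\in S}\xi^*_id^k_i+8\gamma\alpha_k\langle\hat\eta^k\rangle_C-\frac{4\gamma}t\langle\eta^*\rangle_C. \tag{11}$$

*Proof.* Fix $i$ and drop the indices, except on $\gamma_i$. By (7) and $\xi^*\eta^*=0$,

$$4(\xi-\xi^*)(\eta-\eta^*)=4w(h-\eta)(\eta-\eta^*)-4\xi^*\eta+4\gamma_i(1-\eta)(\eta-\eta^*).$$

We estimate the three terms in turn.

First, $4(h-\eta)\eta=h^2-(h+g)^2=-2hg-g^2$. Also $-4(h-\eta)\eta^*\le2g\eta^*$, because $g\ge2(\eta-h)$. So the first term is at most $-wg^2-2wg(h-\eta^*)$.

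By (9), the second term equals $2\xi^*g-4\xi^*d$.

For the third term we use $(1-\eta)(\eta-\eta^*)\le2\hat\eta-\eta^*$. For $\eta\le1$ this holds because the left side equals $(1+\eta^*)\eta-\eta^2-\eta^*$. For $\eta>1$ the left side is negative and the right side is positive.

Summing over $i$ and using (3), we obtain

$$2\sum_iw_ig_i(h_i-\eta^*_i)\le-E+2\sum_{i\in S}\xi^*_ig_i-4\sum_{i\in S}\xi^*_id_i+8\gamma\langle\hat\eta\rangle_C-4\gamma\langle\eta^*\rangle_C .$$

Insert this into the first inequality of (10). Since $4\gamma\langle\eta^*\rangle_C\le1/2$,

$$\alpha\big(E/2+4\gamma\langle\eta^*\rangle_C\big)\ge4\gamma\langle\eta^*\rangle_C\,\alpha(1+E)=\frac{4\gamma}t\langle\eta^*\rangle_C .$$

This gives (11). □

The first term on the right of (11) can be very large, because an index in $S$ may have a small weight. We therefore call step $k$ *exceptional* if $o^k_i>2$ for some $i\in S$, and *regular* otherwise. Let $\mathcal E$ and $\mathcal R$ denote these two subsets of $\{0,\dots,N-1\}$. The algorithm does not know them.

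**Lemma 5.** *(i) $|\mathcal E|\le t^3$.*

*(ii) For each $i$, $\sum_{k<N}\alpha_k(g^k_i)_-^2\le20\ell$.*

*(iii) For each $N'\le N$,*

$$\sum_{k\in\mathcal R,\ k<N'}2\alpha_k\sum_{i\in S}\xi^*_ig^k_i\le4t^4 .$$

*Proof.* By (10), $\sqrt{\Phi_{k+1}}\le\sqrt{\Phi_k}+1/t$. Hence $w^N_i\le\Phi_N\le(\sqrt2+T)^2\le4T^2$. The numbers $\rho^k_i:=\log_2(w^{k+1}_i/w^k_i)$ are nonnegative, and

$$\sum_{k<N}\rho^k_i\le\log_2(4mT^2)=\ell. \tag{12}$$

We shall use $\log_2(1+r)\ge r$ for $r\in[0,1]$.

(i) In an exceptional step, $\rho^k_i\ge1$ for some $i\in S$. So $|\mathcal E|\le s\ell\le t^3$.

(ii) Since $(g^k_i)_-\le2$, (8) gives $\rho^k_i\ge\alpha_k(g^k_i)_-^2/20$. Now apply (12).

(iii) Fix $i\in S$ and restrict all sums to $k<N'$. By (8),

$$\alpha_kg^k_i=h^{k+1}_i-h^k_i+o^k_i,\qquad h^k_i-h^{k+1}_i\le\alpha_k(g^k_i)_- .$$

In a regular step, $o^k_i\le2\rho^k_i$. Therefore

$$\sum_{k\in\mathcal R}\alpha_kg^k_i\le(h^{N'}_i-h^0_i)+\sum_{k\in\mathcal E}\alpha_k(g^k_i)_-+2\ell .$$

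By (i), (ii) and the Cauchy–Schwarz inequality, the sum over $\mathcal E$ is at most $\sqrt{t^3/t}\,\sqrt{20\ell}\le t\ell$. So the right side is at most $1+t\ell+2\ell\le2t\ell$. Multiply by $2\xi^*_i\in[0,2]$ and sum over $S$. The result is at most $4ts\ell\le4t^4$. □

**Proposition 1.** *Under Assumption 1, the vector $v$ computed by Algorithm 1 satisfies*

$$\xi^*_iv_i\le3\gamma\quad\text{for all }i,\qquad\langle v\rangle_C\ge\tfrac12\langle\eta^*\rangle_C-\gamma. \tag{13}$$

*Proof.* We use (11) in regular steps and (10) in exceptional steps. Let $Y:=\max_{k\le N}\sqrt{\Phi_k}$. By Lemma 5(i), the exceptional steps increase $\Phi$ by at most $2t^2Y$ in total.

First sum up to the index at which $Y$ is attained, and discard the nonpositive terms of (11). Lemma 5(iii) gives

$$Y^2\le2+4t^4+8\gamma T+2t^2Y .$$

Since $\gamma T=t^4/\gamma^2$, we get $(Y-t^2)^2\le2+5t^4+8t^4/\gamma^2\le9t^4/\gamma^2$. Hence $Y\le t^2(1+3/\gamma)$.

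Next sum over all $k<N$. Put $r_i:=T^{-1}\sum_{k\in\mathcal R}\alpha_kd^k_i\ge0$. Since $|\mathcal R|/t\ge T-t^2$,

$$0\le\Phi_N\le2+4t^4+2t^2Y-4T\sum_{i\in S}\xi^*_ir_i+8\gamma T\langle v\rangle_C-4\gamma(T-t^2)\langle\eta^*\rangle_C .$$

Moreover,

$$2+4t^4+2t^2Y+4\gamma t^2\le t^4(7+6/\gamma)\le8t^4/\gamma=8\gamma^2T .$$

Dividing by $4T$ gives

$$\sum_{i\in S}\xi^*_ir_i+\gamma\langle\eta^*\rangle_C\le2\gamma\langle v\rangle_C+2\gamma^2. \tag{14}$$

This implies the second inequality of (13). It also implies $\xi^*_ir_i\le2\gamma+2\gamma^2\le5\gamma/2$ for each $i$.

By (9), $\hat\eta^k_i\le d^k_i+(g^k_i)_-/2$. Use this in regular steps and $\hat\eta^k_i\le1$ in exceptional steps. Lemma 5 and the Cauchy–Schwarz inequality give

$$v_i\le r_i+\frac{t^2}T+\frac12\sqrt{\frac{20\ell}T}\le r_i+\gamma^3+\frac12\sqrt{5\gamma^3}\le r_i+\frac\gamma2 .$$

Here we used $\ell\le t^3$, $t\ge4$ and $\gamma\le1/32$. Since $\xi^*_i\le1$, the first inequality of (13) follows. □

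**Proposition 2.** *Suppose that Assumption 1 holds.*

*(i) Every index $i$ accepted by Algorithm 1 satisfies $\xi^*_i<1/2$.*

*(ii) If $\langle\eta^*\rangle_C\ge1/(2\kappa)$, then at least $\gamma|C|$ indices are accepted.*

*Proof.* Part (i) follows from (13) and $v_i>6\gamma$. In (ii) we have $\langle\eta^*\rangle_C\ge16\gamma$, so $\langle v\rangle_C\ge7\gamma$. If a fraction $\theta$ of $C$ is accepted, then $\langle v\rangle_C\le\theta+6\gamma$. Hence $\theta\ge\gamma$. □

## 5. Global convergence and complexity

After a stage of Algorithm 2, we *mark* $\eta_j$ if $Q_j<P_j$, and we mark $\xi_j$ otherwise.

**Theorem 1.** *Suppose that the monotone space $\mathcal M$ has a solution with $\xi^*\le Re$ and $\eta^*\le Q^0\le Re$, where $Q^0>0$ and $\xi^*$ has at most $s$ nonzero entries. Let $0<\varepsilon<R$ and $K=\lceil2\log_2(R/\varepsilon)\rceil$. Then, after $K$ stages of Algorithm 2, the marked member of every pair $(\xi^*_j,\eta^*_j)$ is at most $\varepsilon$. The cost is as follows.*

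*(i) With $\kappa=1$ and $J=0$, these stages take*

$$O\big((s\log m)^{5/3}\log(2R/\varepsilon)\big)$$

*rounds of $m$ systems of the form (4).*

*(ii) Suppose that $\eta^*_j\ge Q^0_j/\kappa$ for all but at most $\nu$ indices. With $J=\lceil\gamma^{-1}\ln m\rceil$, the total number of systems (4) is*

$$O\big((\nu+\kappa\log m)\,\kappa^3(s\log(\kappa m))^{5/3}\log(2R/\varepsilon)\big).$$

*Proof.* We show by induction that after $k$ stages

$$\xi^*\le P,\qquad\eta^*\le Q,\qquad PQ=2^{-k}R^2e. \tag{15}$$

This holds for $k=0$, since then $P\ge Re$. Suppose it holds at the start of a stage. By Lemma 1, $\mathcal M(P,Q)$ is a monotone space. It satisfies Assumption 1 with the solution $(\xi^*/P,\eta^*/Q)$.

If $j$ is accepted, then $\xi^*_j<P_j/2$ by Proposition 2(i). If $j$ is not accepted, then the run with the set $\{j\}$ accepted nothing. Proposition 2(ii) then gives $\eta^*_j<Q_j/(2\kappa)\le Q_j/2$. So Step 3 preserves (15).

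After $K$ stages, $\min\{P_j,Q_j\}\le2^{-K/2}R\le\varepsilon$. This proves the first assertion.

In case (i), a stage consists of $N$ rounds of $m$ systems, and (6) gives the bound.

In case (ii), $Q$ never increases. So in every stage $\eta^*_j/Q_j\ge1/\kappa$ for all but at most $\nu$ indices. While $C$ is nonempty and $|C|\ge2\nu$, we thus have $\langle\eta^*/Q\rangle_C\ge1/(2\kappa)$. By Proposition 2(ii), each such run in Step 1 multiplies $|C|$ by at most $1-\gamma$. Since $m(1-\gamma)^J<1$, at most $2\nu$ indices reach Step 2. A stage therefore solves at most $(J+2\nu)N$ systems. □

*Remark 2.* (i) In Theorem 1(i) one may take $Q^0=Re$, so only a bound on the solution is needed. In Theorem 1(ii) the support of $\xi^*$ lies among the $\nu$ excepted indices. With $\nu=s$ and fixed $\kappa$, the total is $O((s\log m)^{8/3}\log(2R/\varepsilon))$.

(ii) The theorem assumes neither uniqueness, strict complementarity nor a strictly feasible point.

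(iii) The proof uses only (3) and the solvability of (4). So it also applies to a continuous monotone $F:\Re^n\to\Re^n$. Each system is then a strongly monotone nonlinear equation without constraints.

## 6. Finite termination

We return to (1) and Example 2. Let $\mathcal J$ be the set of indices $i$ for which some slack is marked, and let $\mathcal I$ be its complement. For $i\in\mathcal J$, set $\tilde y_i$ equal to a bound whose slack is marked. Compute the other components from the reduced system

$$M_{\mathcal I\mathcal I}\tilde y_{\mathcal I}=-q_{\mathcal I}-M_{\mathcal I\mathcal J}\tilde y_{\mathcal J}. \tag{16}$$

**Theorem 2.** *Let $y^*$ solve (1), where $M$ is monotone and each variable has a finite bound. Suppose that all positive slacks and multipliers at $y^*$ lie in $[\delta,R]$, where $0<\delta\le R$, and that a guess with at most $s$ errors is given. Run Algorithm 2 as in Theorem 1(i), with $Q^0=Re$.*

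*(i) Suppose that $M$ is a $P$-matrix, or that $y^*$ is unique and strictly complementary. For $\varepsilon=\delta/2$, system (16) is nonsingular and $\tilde y=y^*$. Thus $y^*$ is found in $O((s\log n)^{5/3}\log(2R/\delta))$ rounds of at most $2n$ linear systems of order at most $n$.*

*(ii) Suppose that $y^TMy\ge\sigma\|y\|^2$ for all $y$, where $\sigma>0$. Then, for every $\varepsilon\in(0,R)$,*

$$\|\tilde y-y^*\|\le\sqrt n\,\varepsilon\big(1+(1+\|M\|)/\sigma\big).$$

*If a vector $Q^0$ as in Theorem 1(ii) is available, the same conclusions hold with the total count given there.*

*Proof.* (i) By Theorem 1, every marked quantity vanishes at $y^*$. Hence $\tilde y_{\mathcal J}=y^*_{\mathcal J}$ and $F_{\mathcal I}(y^*)=0$, so $y^*_{\mathcal I}$ solves (16). If $M$ is a $P$-matrix, then $M_{\mathcal I\mathcal I}$ is nonsingular.

Under strict complementarity, $a_i<y^*_i<b_i$ on $\mathcal I$ and $F_i(y^*)\ne0$ on $\mathcal J$. A small displacement of $y^*_{\mathcal I}$ along a null vector of $M_{\mathcal I\mathcal I}$ would then give another solution. So uniqueness implies nonsingularity.

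(ii) By Theorem 1, $|\tilde y_i-y^*_i|\le\varepsilon$ on $\mathcal J$ and $|F_i(y^*)|\le\varepsilon$ on $\mathcal I$. The estimate follows from $\|M_{\mathcal I\mathcal I}^{-1}\|\le1/\sigma$ and

$$M_{\mathcal I\mathcal I}(\tilde y-y^*)_{\mathcal I}=-F_{\mathcal I}(y^*)-M_{\mathcal I\mathcal J}(\tilde y-y^*)_{\mathcal J}.\qquad\square$$

*Remark 3.* (i) The round bound in Theorem 2(i) does not require knowing $s$ or $\delta$. Run the values $s=1,2,4,\dots,m$ side by side, and check after every stage whether (16) gives a solution of (1). This multiplies the size of a round by $O(\log n)$.

(ii) A linear system can be solved in arithmetic depth $O(\log^2n)$ with polynomially many processors [4]. If $s$ and $\log(R/\delta)$ are polylogarithmic in $n$, Theorem 2(i) therefore gives polylogarithmic depth and polynomial work, counting arithmetic operations and comparisons. Enumerating the possible errors would take $n^{\Theta(s)}$ operations.

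**Corollary 1.** *Suppose that the linear program of Example 3 has a unique optimal solution $y^*$. Let $z^*$ be an optimal dual slack with $y^*+z^*>0$, which exists by [9], and let $\delta e\le y^*+z^*\le Re$ with $\delta>0$. Given an index set $B$ that differs from the support of $y^*$ in at most $s$ elements, one can compute $y^*$ in $O((s\log n)^{5/3}\log(2R/\delta))$ rounds of at most $n$ linear systems.*

*Proof.* Guess that the dual slack vanishes on $B$ and that $y$ vanishes off $B$. This guess has at most $s$ errors. Theorem 1(i) with $\varepsilon=\delta/2$ identifies the support of $y^*$. Since $y^*$ is a vertex, the corresponding columns of $A$ are linearly independent, and $Ay=b$ determines $y^*$. □

The choice $B=\emptyset$ covers sparse solutions. The corollary also covers any basis from which some unknown sequence of at most $s/2$ pivots reaches a nondegenerate unique optimum.

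For the lasso, the vector $Q^0$ of Theorem 1(ii) is known in advance.

**Corollary 2.** *Let $y^*$ minimize $\frac12\|Ay-b\|^2+\tau\|y\|_1$ over $\Re^n$, where $\tau>0$, and let $r^*=A^T(Ay^*-b)$. Suppose that the columns of $A$ with $|r^*_i|=\tau$ are linearly independent. Suppose also that, for an integer $\kappa\ge2$, at most $s$ indices satisfy $|r^*_i|>(1-2/\kappa)\tau$. Let $R\ge\max\{2\tau,\|y^*\|_\infty\}$, and let $\delta$ be the smallest positive number among the $|y^*_i|$ and $\tau\pm r^*_i$. Then $y^*$ can be computed with a total of*

$$O\big((s+\kappa\log n)\,\kappa^3(s\log(\kappa n))^{5/3}\log(2R/\delta)\big)$$

*linear systems.*

*Proof.* Splitting $y$ into positive and negative parts gives a monotone LCP of order $2n$. It has the solution $\xi^*=(y^*_+,y^*_-)$, $\eta^*=(\tau e+r^*,\tau e-r^*)$. We have $\eta^*\le Q^0:=2\tau e$, and at most $s$ entries of $\eta^*$ are below $2\tau/\kappa$.

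Apply Theorem 1(ii) with $\nu=s$ and $\varepsilon=\delta/2$. The marks give an index set outside which $y^*$ vanishes, and on which $r^*_i=\pm\tau$ with known signs. The columns in this set are independent, so these equations determine $y^*$. □

## 7. Conclusions

We have bounded the number of Newton rounds for monotone affine complementarity problems in terms of the errors in a guessed active set, with only polylogarithmic dependence on the dimension. Given upper estimates of the solution that are mostly accurate, the same kind of bound holds for the total number of linear systems. Both results rest on the freedom, present in [15], to smooth different components by different amounts.

The results are theoretical. The constants are large, rounding errors are not analyzed, and we report no experiments. We do not know whether the total number of systems can be polynomial in $s\log n$ per digit without the estimates required in Theorem 1(ii). Nor do we know whether the exponent $5/3$ can be lowered to one.
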